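\documentclass[11pt,a4paper]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Capa}{\operatorname{Cap}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{Exact macroscale asymptotics of mutual information for subordinated random fields: from points to growing windows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact large-distance asymptotics are derived for Shannon and R\'enyi mutual information in subordinated random fields $g(X)$. Let $X$ be a Lancaster-Sarmanov field whose correlation $\gamma(r)$ tends to zero, and let $g$ be any non-constant measurable function. For $0<q\le2$, the mutual information of order $q$ between two values at distance $r$ is $(q/2+o(1))J^2\gamma(r)^{2\kappa}$, where $J>0$ is explicit and $\kappa$ is the least rank of a function of $g$. Every $q>0$ is covered if $g$ is finite-valued or if $X$ is Gaussian or Gamma-correlated. This sharpens, and in general corrects, the power law of Angulo and Ruiz-Medina. Points are then replaced by windows, for isotropic Gaussian fields in dimension $d\ge2$ with a smooth correlation tail $r^{-\varrho}$, $0<\varrho<d$, and power lower bounds on the spectral density. Between two bounded open windows of fixed size, the decay exponent is exactly $2\varrho$ if $g$ is not even and $4\varrho$ if $g$ is even, whatever the rank. If $g$ is not even and two separated bounded Lipschitz domains are dilated together, the mutual information converges to that of the generalized Gaussian field with covariance $|x-y|^{-\varrho}$. This limit is positive and does not depend on $g$.
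\end{abstract}

\section{Introduction}
\label{sec:intro}

Non-linear transformations of long-range dependent (LRD) random fields are standard models for non-Gaussian spatial data, and they include the indicators of excursion sets. The large-scale behaviour of their spatial averages is governed by the rank of the transformation, that is, the index of its first non-constant term in an orthogonal expansion (see Taqqu, 1975; Dobrushin and Major, 1979; Arcones, 1994). Mutual information describes dependence in a different way, since it takes all functions of the observations into account at once.

Angulo and Ruiz-Medina (2022) proposed the decay of mutual information as an index of macroscale structural complexity. (The journal version is Angulo and Ruiz-Medina, 2024; we refer to the statements of the preprint.) They consider a Lancaster-Sarmanov field $X$ with correlation $\mathcal O(r^{-\varrho})$. Their Theorem~1 asserts that, for a finite-valued $g$ of rank $m$, the Shannon mutual information between two values of $g(X)$ at distance $r$ is $\mathcal O(r^{-m\varrho})$. For R\'enyi mutual information of order $q$ and the untransformed field, their Theorem~2 gives $\mathcal O(r^{-q\varrho})$ under a moment condition.

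Two other lines of work are relevant. First, it is classical that mutual information is locally quadratic (see, e.g., Li, 1990, for binary sequences, and Sason and Verd\'u, 2016, for likelihood ratios whose supremum tends to one). The least rank of a function of $g$ appears in Dehling and Taqqu (1989) and, as the generative exponent, in Damian et al.\ (2024), who relate it to $\chi^2$-information. Second, dependence between whole regions has been studied for untransformed Gaussian models, starting with Gelfand and Yaglom (1957). The closest work is Norros and Saksman (2009), where Sobolev spaces are used to find the asymptotics of the mutual information between increments of fractional Brownian motion on two small intervals. Bai and Taqqu (2017) bound the canonical correlation between distant blocks of an LRD series. Capacities enter related questions in Muirhead and Severo (2022), Muirhead (2023) and, for quantum free fields, Cardy (2013). Results on the Gaussian field bound the dependence in a subordinated field only from above.

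The present paper contains three results. Theorem~\ref{th1} gives the exact two-point asymptotics, with the constant, on the whole Lancaster-Sarmanov class. It holds for all non-constant measurable $g$ when $0<q\le 2$, and for $q>2$ under a finiteness condition. If $\gamma(r)\sim r^{-\varrho}$, the exponent is $2\kappa\varrho$, with $\kappa$ the least rank of a function of $g$. For two-valued $g$ this doubles the exponent $m\varrho$. If $m>2\kappa$, which can happen with four states, the bound $\mathcal O(r^{-m\varrho})$ fails.

The other two results concern all the values of the subordinated field on two windows, for every $q>0$. They require an underlying Gaussian field with a smooth power tail of the correlation and a lower bound on the spectral density (Assumption~II). Theorem~\ref{th2} gives an expansion that is uniform in the window size, provided that size is small relative to the distance. It implies that, for $d\ge2$ and fixed open windows however small, the exponent is $2\varrho$ or $4\varrho$ according to whether $g$ is non-even or even. Chi-Square subordinated fields are also covered. Theorem~\ref{th3} treats growing Lipschitz windows. For $d\ge2$ and non-even $g$, or for $\kappa=1$ in any dimension, the leading term does not depend on $g$ at all. In particular, one excursion set carries asymptotically all the Shannon information that the Gaussian field shares between two large separated domains.

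The paper is arranged as follows. Section~\ref{sec:prel} fixes the random field class and the information measures. The two-point result is proved and illustrated in Section~\ref{sec:points}. Section~\ref{sec:windows} develops the functional approach for fixed and growing windows. Section~\ref{sec:concl} lists the cases left open.

\section{Preliminaries}
\label{sec:prel}

Let $X=\{X(x),\ x\in\R^d\}$ be a homogeneous, isotropic and mean-square continuous random field, with marginal law $\mu$ and correlation function $\gamma(|x-y|)$. We write $\|\cdot\|_p$ for $L^p$ norms, and $c,C$ for positive constants that may change from line to line.

\subsection{Lancaster-Sarmanov fields and ranks}

The field $X$ belongs to the Lancaster-Sarmanov class if there is an orthonormal basis $\{e_k,\ k\ge0\}$ of $L^2(\mu)$, with $e_0\equiv1$, such that $(X(x),X(y))$ has density
\begin{equation}\label{LS}
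\ell_t(u,v)=1+\sum_{k\ge1}t^ke_k(u)e_k(v),\qquad t=\gamma(|x-y|),
\end{equation}
with respect to $\mu\otimes\mu$ whenever $|t|<1$. Gaussian fields correspond to the normalized Hermite polynomials, and Gamma-correlated fields to the normalized Laguerre polynomials.

Throughout, $g$ is a real Borel function that is not almost everywhere constant for the relevant marginal law. If $g\in L^2(\mu)$, its rank $m$ is the least $k\ge1$ with $\int ge_k\,d\mu\ne0$. For arbitrary $g$, put
\begin{equation}\label{kappa}
\bar e_k=E_\mu[e_k\mid\sigma(g)],\qquad
\kappa=\min\{k\ge1:\ \bar e_k\ne0\},\qquad J=\|\bar e_\kappa\|_2^2 .
\end{equation}
Since $\int (h\circ g)e_k\,d\mu=\int (h\circ g)\bar e_k\,d\mu$, the index $\kappa$ is the least rank of a non-constant square-integrable function of $g$ (compare Damian et al., 2024). Hence $\kappa<\infty$ and $0<J\le1$. Also $\kappa\le m$, with equality if $g$ takes two values. If $g$ has finitely many level sets $G_1,\dots,G_n$ of positive measure, which together have measure one, then
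\[
J=\sum_{i=1}^n\frac1{\mu(G_i)}\Big(\int_{G_i}e_\kappa\,d\mu\Big)^2 .
\]
The two-point result needs no rate of decay.

\medskip
\noindent\textbf{Assumption I.} $X$ is a Lancaster-Sarmanov field and $\gamma(r)\to0$ as $r\to\infty$.

\subsection{Information measures}

For probability measures $P=LQ$, the R\'enyi divergence of order $q>0$ is
\[
D_q(P\|Q)=\frac{\ln E_Q[L^q]}{q-1}\quad(q\ne1),\qquad D_1(P\|Q)=E_Q[L\ln L],
\]
with the usual extension when $P$ has no density. The mutual information $I_q(U,V)$ of two families of random variables is the divergence of their joint law from the product of their laws. Shannon mutual information is $I=I_1$.

We use the following properties (van Erven and Harremo\"es, 2014). The divergence $D_q$ does not increase under measurable maps (data processing). It is additive over countable products. On a Polish space, it is jointly lower semicontinuous for weak convergence.

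For a standard Gaussian pair with correlation $\pm\sigma$, $0\le\sigma<1$, integration gives $I_q=\iota_q(\sigma)$, where
\begin{equation}\label{iota}
\iota_q(\sigma)=-\frac12\ln(1-\sigma^2)-\frac{\ln\big(1-(q-1)^2\sigma^2\big)}{2(q-1)} .
\end{equation}
The second term is omitted if $q=1$, and $\iota_q(\sigma)=\infty$ if $(q-1)\sigma\ge1$.

Our likelihood ratios are in general unbounded, so the quadratic approximation is needed in the following form.

\begin{lemma}\label{lem:quad}
Let $q>0$. Let $Q_n$ and $P_n=(1+\varepsilon_nZ_n)Q_n$ be probability measures, where $0\ne\varepsilon_n\to0$. Suppose that the $Z_n^2$ are uniformly integrable under $Q_n$ and, if $q>2$, that $\sup_nE_{Q_n}|Z_n|^q<\infty$. Then
\[
D_q(P_n\|Q_n)=\frac q2\,\varepsilon_n^2\,E_{Q_n}[Z_n^2]+o(\varepsilon_n^2).
\]
\end{lemma}

\begin{proof}
For $x\ge-1$ put $F_q(x)=[(1+x)^q-1-qx]/(q-1)$ if $q\neq1$, and $F_1(x)=(1+x)\ln(1+x)-x$. Then $F_q(x)=qx^2/2+\mathcal O(|x|^3)$ at zero, and $|F_q(x)|\le C(x^2+1_{\{q>2\}}|x|^q)$ for all $x\ge-1$. Fix $\delta\in(0,1/2)$ and split according to whether $|\varepsilon_nZ_n|\le\delta$. With expectations under $Q_n$,
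\begin{align*}
\Big|\varepsilon_n^{-2}EF_q(\varepsilon_nZ_n)-\frac q2EZ_n^2\Big|
&\le C\delta\,EZ_n^2+CE\big[Z_n^2;\ |Z_n|>\delta/|\varepsilon_n|\big]\\
&\quad+C1_{\{q>2\}}|\varepsilon_n|^{q-2}E|Z_n|^q .
\end{align*}
The right-hand side vanishes on letting $n\to\infty$ and then $\delta\to0$. Since $EZ_n=0$, we have $D_1=EF_1(\varepsilon_nZ_n)$ and, for $q\ne1$,
\[
D_q=(q-1)^{-1}\ln\big[1+(q-1)EF_q(\varepsilon_nZ_n)\big].
\]
The claim follows.
\end{proof}

\section{Mutual information between two locations}
\label{sec:points}

\subsection{Asymptotic analysis for Shannon and R\'enyi mutual information}

Both measures are handled by one statement, in which the order $q$ affects only the constant.

\begin{theorem}\label{th1}
Let Assumption~I hold, and let $\kappa$ and $J$ be given by \eqref{kappa}. Suppose that one of the following conditions is satisfied:
\begin{itemize}
\item[(a)] $0<q\le2$;
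\item[(b)] $q>2$ and $g$ takes finitely many values;
\item[(c)] $q>2$ and $I_q(X(x_0),X(y_0))<\infty$ for some pair of locations whose correlation $t_0$ satisfies $0<|t_0|<1$.
\end{itemize}
Then, as $r=|x-y|\to\infty$,
\begin{equation}\label{eq:th1}
I_q\big(g(X(x)),g(X(y))\big)=\Big(\frac q2J^2+o(1)\Big)\gamma(r)^{2\kappa}.
\end{equation}
\end{theorem}

\begin{remark}
Unless $\gamma$ vanishes for all large $r$, the finiteness in (c) is necessary for \eqref{eq:th1} to hold for every $g$, as the choice $g(u)=u$ shows. By \eqref{iota}, it holds for Gaussian fields and every $q$. It also holds for Gamma-correlated fields of any shape $\alpha>0$ and every $q$. Indeed, for $0<t<1$ the Hille-Hardy formula gives
\[
\ell_t(u,v)=\frac{e^{-t(u+v)/(1-t)}}{(1-t)^{\alpha}}\,
{}_0F_1\Big(;\alpha;\frac{tuv}{(1-t)^2}\Big)
\le C_t\exp\Big(\frac{3\sqrt t\,(u+v)}{2(1-t)}\Big),
\]
and the right-hand side is in $L^q(\mu\otimes\mu)$ for small $t$.
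\end{remark}

\begin{proof}
Write $t=\gamma(r)$. If $t=0$, both sides vanish. Otherwise, the likelihood ratio of the transformed pair is the conditional expectation of \eqref{LS} given $\sigma(g)\otimes\sigma(g)$. It equals $1+t^\kappa Z_t$, with
\[
Z_t=\sum_{k\ge\kappa}t^{k-\kappa}\,\bar e_k\otimes\bar e_k .
\]
As $\|\bar e_k\|_2\le1$, we have $\|Z_t-\bar e_\kappa\otimes\bar e_\kappa\|_2\le|t|/(1-|t|)$. Along any sequence $t\to0$, the squares $Z_t^2$ are therefore uniformly integrable, and $EZ_t^2\to J^2$. Lemma~\ref{lem:quad} proves case (a). In the other cases it remains to bound $\|Z_t\|_q$.

In case (b), the $Z_t$ lie in a fixed finite-dimensional space of bounded functions, on which the $L^2$ and $L^q$ norms are equivalent.

In case (c), $M=\|\ell_{t_0}\|_q$ is finite. From $t_0^ke_k(u)=\int\ell_{t_0}(u,v)e_k(v)\mu(dv)$ we get
\[
|t_0|^k|e_k(u)|\le\|\ell_{t_0}(u,\cdot)\|_2\le\|\ell_{t_0}(u,\cdot)\|_q .
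\]
Thus $\|\bar e_k\|_q\le\|e_k\|_q\le M|t_0|^{-k}$, and $\|Z_t\|_q\le2M^2|t_0|^{-2\kappa}$ for $|t|\le t_0^2/2$.
\end{proof}

\subsection{Examples}
\label{sec:ex1}

Let $X$ be standard Gaussian with $\gamma(r)\sim r^{-\varrho}$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For the indicator of $[\nu,\infty)$ we have $\kappa=1$, and Theorem~\ref{th1} gives
\[
I_q\sim\frac q2\left[\frac{\varphi(\nu)^2}{\Phi(\nu)(1-\Phi(\nu))}\right]^2r^{-2\varrho},\qquad q>0 .
\]
For $g(u)=u$ it gives $I_q\sim(q/2)r^{-2\varrho}$, so the exponent does not vary with $q$.

Now take $\nu>0$ and
\begin{equation}\label{gnu}
g_\nu(u)=\sgn(u)\big(1-e^{\nu^2/2}1_{\{|u|>\nu\}}\big).
\end{equation}
This function is odd. From $\int_\nu^\infty u\varphi\,du=\varphi(\nu)$ and $\int_\nu^\infty(u^3-3u)\varphi\,du=(\nu^2-1)\varphi(\nu)$ we obtain
\[
\int ug_\nu\varphi\,du=0,\qquad \int(u^3-3u)g_\nu\varphi\,du=-2\nu^2\varphi(0)\ne0 .
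\]
Hence $m=3$ for every $\nu$. If $\nu^2=2\ln2$, then $g_\nu$ takes only the values $\pm1$, so $\kappa=3$ and $I\sim c\,r^{-6\varrho}$. For any other $\nu$ it takes four values, and $(\nu,\infty)$ is a level set. Then $\kappa=1$ and $I\sim c\,r^{-2\varrho}$, which is not $\mathcal O(r^{-m\varrho})$. In general, when $\gamma(r)\sim r^{-\varrho}$, the bound in Theorem~1 of Angulo and Ruiz-Medina (2022) holds if and only if $m\le2\kappa$.

\section{Mutual information between windows: functional approach}
\label{sec:windows}

A \emph{window} is a non-empty bounded Borel set $A\subset\R^d$. For a field $Y$ we write $Y_A=\{Y(x),\ x\in A\}$. Equation \eqref{LS} specifies only bivariate laws, so a full model is now required.

\medskip
\noindent\textbf{Assumption II.} $X$ is Gaussian with zero mean and unit variance, and, for some $\varrho\in(0,d)$:
\begin{itemize}
\item[(a)] $r^\varrho\gamma(r)\to1$ as $r\to\infty$, $\gamma$ is smooth for large $r$, and $\gamma^{(j)}(r)=\mathcal O(r^{-\varrho-j})$ for every $j\ge1$;
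\item[(b)] $\gamma(|x|)=\int e^{i\lambda\cdot x}f(\lambda)\,d\lambda$, where $f(\lambda)\ge c|\lambda|^{\varrho-d}(1+|\lambda|)^{-N}$ for some $c,N>0$.
\end{itemize}
Any other positive limit in (a) reduces to $1$ by a change of length unit. Examples are given in Section~\ref{sec:ex2}. Two subordinated models are considered:
\begin{itemize}
\item[(G)] $Y(x)=g(X(x))$;
\item[(C)] $Y(x)=g(\chi_n^2(x))$, where $\chi_n^2=\frac12(X_1^2+\dots+X_n^2)$ and $X_1=X,X_2,\dots,X_n$ are independent copies of $X$.
\end{itemize}
We call $g$ even if $g(u)=g(-u)$ almost everywhere. Model (G) with an even function is model (C) with $n=1$.

\subsection{Infinite-dimensional framework}

Let $\G,\G'$ be separable closed subspaces of a centred Gaussian space. Their covariance form is $T(\zeta,\zeta')=E[\zeta\zeta']$. When it is Hilbert-Schmidt, we regard it as an element of the Hilbert tensor product $\G\otimes\G'$, with norm $\|T\|$. Its singular values $\sigma_1\ge\sigma_2\ge\cdots$ are the canonical correlations.

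Any $T\in\G\otimes\G'$ can be written as $\sum_j\sigma_jU_j\otimes V_j$, with $(U_j)$ and $(V_j)$ orthonormal. Let $Q$ be the product of the laws of $\G$ and $\G'$. With $e_k$ the normalized Hermite polynomials and $\alpha$ a multi-index, define in $L^2(Q)$
\[
\Lambda_k(T)=\sum_{|\alpha|=k}\ \prod_j\sigma_j^{\alpha_j}e_{\alpha_j}(U_j)e_{\alpha_j}(V_j).
\]
Writing $\zeta\diamond\eta=\zeta\eta-E[\zeta\eta]$, the first two terms are
\[
\Lambda_1(T)=\sum_j\sigma_jU_jV_j,\qquad
\Lambda_2(T)=\frac12\sum_{i,j}\sigma_i\sigma_j(U_i\diamond U_j)(V_i\diamond V_j).
\]
The map $\Lambda_1$ is a linear isometry. The map $\zeta\otimes\eta\mapsto\zeta\diamond\eta/\sqrt2$ extends to a contraction, so $\Lambda_2(T)$ is the image of $T\otimes T$ under a fixed linear contraction. Consequently
\begin{equation}\label{lip}
\|\Lambda_2(T)-\Lambda_2(T')\|_2\le(\|T\|+\|T'\|)\,\|T-T'\| .
\end{equation}
The next lemma collects classical facts (see Gelfand and Yaglom, 1957; Janson, 1997). It takes the place of \eqref{LS}.

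\begin{lemma}\label{lem:mehler}
Suppose that the covariance form $T$ is Hilbert-Schmidt with $\sigma_1<1$. Then $I_q(\G,\G')=\sum_j\iota_q(\sigma_j)$. The joint law has density $\Lambda=1+\sum_{k\ge1}\Lambda_k(T)\in L^2(Q)$, and
\begin{equation}\label{hyper}
\|\Lambda_k(T)\|_p\le\big((p-1)\|T\|\big)^k,\qquad p\ge2 .
\end{equation}
\end{lemma}

\begin{proof}
Complete $(U_j)$ and $(V_j)$ to orthonormal bases. The pairs $(U_j,V_j)$ and the added variables are all independent, so additivity gives the formula for $I_q$. The products $\prod_{j\le n}\ell_{\sigma_j}(U_j,V_j)$ form a $Q$-martingale with second moments at most $\prod_j(1-\sigma_j^2)^{-1}<\infty$. They converge in $L^2(Q)$ to the density, and grouping the orthogonal terms by degree gives the series. Finally, $\|\Lambda_k(T)\|_2^2=\sum_{|\alpha|=k}\prod_j\sigma_j^{2\alpha_j}\le\|T\|^{2k}$. The variable $\Lambda_k(T)$ lies in the Wiener chaos of order $2k$ under $Q$, where $\|\cdot\|_p\le(p-1)^k\|\cdot\|_2$ by hypercontractivity (Janson, 1997, Theorem~5.10).
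\end{proof}

Let $\G_A$ be the closed span of $\{X(x),\ x\in A\}$. For $R\ge1$ and a finite signed measure $u$ of bounded support, set
\[
K_R(x)=R^\varrho\gamma(R|x|),\qquad X_R(u)=R^{\varrho/2}\int X(Rx)\,u(dx),\qquad \|u\|_R=\|X_R(u)\|_2 .
\]
By Assumption~II(a) and the Arzel\`a-Ascoli theorem,
\begin{equation}\label{KR}
|K_R(x)|\le C|x|^{-\varrho},\qquad K_R(x)\to|x|^{-\varrho}\quad(R\to\infty),
\end{equation}
and the convergence holds with all derivatives, uniformly on compact subsets of $\R^d\setminus\{0\}$.

Fix an integer $s\ge(N+d)/2$, and let $H^s$ be the Sobolev space on $\R^d$. By Assumption~II(b), the spectral density of $K_R$ satisfies
\[
R^{\varrho-d}f(\lambda/R)\ge c|\lambda|^{\varrho-d}(1+|\lambda|)^{-N}\ge c(1+|\lambda|^2)^{-s}.
\]
Therefore
\begin{equation}\label{sob}
\|u\|_{H^{-s}}\le C\|u\|_R\qquad\text{for all }R\ge1 .
\end{equation}
By the Riesz representation theorem, there are operators $S_{R,A}:H^s\to\G_{RA}$, bounded uniformly in $R\ge 1$, such that
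\begin{equation}\label{S}
E\big[(S_{R,A}\phi)\,X_R(u)\big]=\int\phi\,du\qquad\text{for all $u$ carried by }A .
\end{equation}
Take $\omega\in C_c^\infty(\R^d)$ equal to $1$ on $A$. Then $\xi_A=S_{1,A}\omega$ is the unique element of $\G_A$ with
\[
E[\xi_AX(x)]=1\qquad\text{for all }x\in A .
\]
By uniqueness $S_{R,A}\omega=R^{-\varrho/2}\xi_{RA}$, and hence
\begin{equation}\label{xibound}
\|\xi_{RA}\|_2^2\le C_AR^\varrho,\qquad R\ge1 .
\end{equation}

Weighting the probability by $\exp(\theta\xi_A-\theta^2E\xi_A^2/2)$ adds the constant $\theta$ to $X$ on $A$. Thus, for a bounded measurable $F$ and $\Psi(\theta)=E[F(X_A+\theta)]$,
\begin{equation}\label{CM}
\Psi'(0)=E[F(X_A)\,\xi_A],\qquad \Psi''(0)=E[F(X_A)\,(\xi_A\diamond\xi_A)] .
\end{equation}
In model (C) the same identities hold when only $X_1$ is shifted.

Let $T_{R,w}$ be the covariance form of $\G_{RA}$ and $\G_{R(B+w)}$. By homogeneity, we identify the second space with $\G_{RB}$. Between distant windows this form is nearly of rank one, uniformly in their size.

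\begin{lemma}\label{lem:rankone}
Under Assumption~II, for any windows $A$ and $B$, the forms $T_{R,w}$, $R\geq 1$, are Hilbert-Schmidt for large $|w|$, and
\[
\lim_{|w|\to\infty}\ \sup_{R\ge1}\ \big\||w|^\varrho T_{R,w}-R^{-\varrho}\,\xi_{RA}\otimes\xi_{RB}\big\|=0 .
\]
\end{lemma}

\begin{proof}
Choose $\omega\in C_c^\infty(\R^d)$ equal to $1$ on $A\cup B$, and put
\[
\Gamma(x,y)=\omega(x)\omega(y)\,|w|^\varrho K_R(x-y-w)
=\omega(x)\omega(y)\,K_{R|w|}\Big(\frac{x-y-w}{|w|}\Big).
\]
For $x,y$ in the support of $\omega$, the argument of $K_{R|w|}$ is within $\mathcal O(1/|w|)$ of the unit sphere. By \eqref{KR}, the last factor tends to $1$, and its derivatives of order $j\ge1$ in $(x,y)$ are $\mathcal O(|w|^{-j})$, uniformly in $R\ge1$. Hence $\Gamma\to\omega\otimes\omega$ in $H^{2s}(\R^{2d})$, and so in $H^s\otimes H^s$, uniformly in $R\ge1$.

By \eqref{S}, pairing $(S_{R,A}\otimes S_{R,B})\Gamma$ with $X_R(\delta_x)\otimes X_R(\delta_y)$ gives $\Gamma(x,y)$ for $x\in A$, $y\in B$. Therefore $(S_{R,A}\otimes S_{R,B})\Gamma=|w|^\varrho T_{R,w}$. The operators are uniformly bounded, and the claim follows.
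\end{proof}

\subsection{Asymptotic analysis for distant windows}

High ranks are known to be unstable under shifts of the level (Bai and Taqqu, 2018), and for polynomials $\kappa$ is $1$ or $2$ according to parity (Damian et al., 2024). The next lemma shows that, for $d\ge2$ and arbitrary $g$, a product of at most three nearby values lowers the rank to $1$ or $2$. In model (G) we use the following condition.

\medskip
\noindent\textbf{Assumption III.} Either $\kappa=1$, or $d\ge2$ and $g$ is not even.

\begin{lemma}\label{lem:local}
Let Assumption~II hold, and let $O\subset\R^d$ be an open ball. For a bounded function $F$ of the values of $Y$ at no more than three points of $O$, let $\Psi(\theta)$ be the expectation of $F$ after $\theta$ is added to $X$ (to $X_1$ in model (C)).
\begin{itemize}
\item[(i)] In model (G), under Assumption~III, $F$ can be chosen with $\Psi'(0)\ne0$. If $\kappa=1$, any single point suffices.
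\item[(ii)] In model (C), $F$ can be chosen with $\Psi''(0)\ne0$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $X$ has a spectral density, its correlation matrix at distinct points is positive definite. In particular $\gamma(r)<1=\gamma(0)$ for $r>0$. There are therefore arbitrarily small $\delta>0$ for which $\mathcal I=\gamma([\delta,3\delta/2])$ is a non-degenerate interval. Otherwise the continuous function $\gamma$ would be constant near zero. Fix such a $\delta$, with $2\delta$ less than the radius of $O$.

(i) If $\kappa=1$, take $F=\sgn\bar e_1(X(x))$, for which $\Psi'(0)=\|\bar e_1\|_1>0$.

Suppose now that $d\ge2$ and $g$ is not even, and put $h=\arctan g$. Let $(Z_1,Z_2,Z_3)$ be a standard Gaussian triple with correlations $t=(t_{12},t_{13},t_{23})$, and set
\[
G(t,\theta)=E\prod_{i=1}^3h(Z_i+\theta),\qquad \psi(\theta)=E[h(Z_1+\theta)].
\]
As $h$ is bounded, $G$ is real-analytic on $\mathcal C\times\R$, where $\mathcal C$ is the open convex set of those $t$ that give a positive definite matrix. A Gaussian density satisfies $\partial_{t_{ij}}=\partial_{z_i}\partial_{z_j}$ (Plackett, 1954). Consequently, for integers $a,b,c\geq0$,
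\begin{equation}\label{price}
\partial_{t_{12}}^a\partial_{t_{13}}^b\partial_{t_{23}}^cG(0,\theta)
=\psi^{(a+b)}(\theta)\,\psi^{(a+c)}(\theta)\,\psi^{(b+c)}(\theta).
\end{equation}

Any three numbers in $[\delta,3\delta/2]$ are the sides of a triangle in $O$, because $d\ge2$. So every $t\in\mathcal I^3$ is realized by three points of $O$. Suppose that $\partial_\theta G(t,0)=0$ on $\mathcal I^3$. By analyticity it then vanishes on $\mathcal C$, so the right-hand side of \eqref{price} has zero derivative at $\theta=0$ for all $a,b,c$.

Write $\psi_k=\psi^{(k)}(0)=\sqrt{k!}\int he_k\,d\mu$. For $j\geq0$, the choices $(a,b,c)=(j,j,j)$ and $(j,j,j+1)$ give
\[
3\psi_{2j}^2\psi_{2j+1}=0,\qquad
\psi_{2j+1}^3+2\psi_{2j}\psi_{2j+1}\psi_{2j+2}=0 .
\]
The first equation gives $\psi_{2j}\psi_{2j+1}=0$, and the second then gives $\psi_{2j+1}=0$. All odd Hermite coefficients of $h$ vanish, so $g$ is even, a contradiction. Hence $F=\prod_{i=1}^3h(X(x_i))$ works for some triangle in $O$.

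(ii) Put $h(z)=\arctan g(|z|^2/2)$ for $z\in\R^n$. Let $Z,Z'$ be jointly Gaussian standard vectors in $\R^n$ with cross-covariance $t$ times the identity. For $\theta\in\R^n$ put $\psi(\theta)=E[h(Z+\theta)]$. The Hermite expansion gives
\[
G(t,\theta):=E[h(Z+\theta)h(Z'+\theta)]=\sum_\alpha\frac{t^{|\alpha|}}{\alpha!}\big(\partial^\alpha\psi(\theta)\big)^2,
\]
and $G$ is real-analytic for $|t|<1$.

Since $h$ is even and non-constant, the derivatives of $\psi$ of odd order vanish at $0$, while some derivative of an even order $l\ge2$ does not. The coefficient of $t^{l-1}$ in $\Delta_\theta G(t,0)$ is therefore
\[
2\sum_{|\alpha|=l-1}\frac{|\nabla\partial^\alpha\psi(0)|^2}{\alpha!}>0 .
\]
By symmetry $\Delta_\theta G(t,0)=n\,\partial_{\theta_1}^2G(t,0)$. This analytic function of $t$ is not identically zero, so it is non-zero at some $t\in\mathcal I$. Take two points of $O$ with this correlation.
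\end{proof}

The window analogue of the constant $J$ is defined, together with an index $\tau$, by
\begin{align*}
\tau&=1,& J(A)&=\big\|E[\xi_A\mid Y_A]\big\|_2^2&&\text{in model (G)},\\
\tau&=2,& J(A)&=\frac n2\big\|E[\xi_A\diamond\xi_A\mid Y_A]\big\|_2^2&&\text{in model (C)}.
\end{align*}
In model (G), $J(A)$ is the Fisher information in $Y_A$ about a constant added to $X$.

\begin{theorem}\label{th2}
Let Assumption~II hold, let $A,B$ be windows, and let $q>0$. In both models, as $|z|/R\to\infty$, uniformly in $R\ge1$,
\begin{equation}\label{eq:th2}
I_q(Y_{RA},Y_{RB+z})=\frac q2\,J(RA)\,J(RB)\,|z|^{-2\tau\varrho}+o\big((R/|z|)^{2\tau\varrho}\big).
\end{equation}
If $A$ has an interior point, then $J(A)>0$ in model (C), and also in model (G) under Assumption~III. In particular, if $d\ge2$ and $A,B$ have interior points, then for every non-constant $g$ there is $c=c(g,\gamma,A,B)>0$ such that, as $|z|\to\infty$,
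\[
I_q\big(g(X)_A,\,g(X)_{B+z}\big)\sim
\begin{cases}
c\,q\,|z|^{-2\varrho}&\text{if $g$ is not even},\\
c\,q\,|z|^{-4\varrho}&\text{if $g$ is even}.
\end{cases}
\]
\end{theorem}

\begin{remark}
The field $\chi_n^2$ has correlation $\gamma^2$. In both models, then, the order found for fixed windows is the square of the correlation of the field being transformed, and the rank of $g$ plays no role.
\end{remark}

\begin{proof}
Put $w=z/R$ and $\varepsilon=|w|^{-\tau\varrho}$. It suffices to argue along an arbitrary sequence with $|w|\to\infty$ and $R\ge1$.

In model (G), let $T=T_{R,w}$ and $T^0=\xi_{RA}\otimes\xi_{RB}$. In model (C), the Gaussian spaces are direct sums of $n$ copies. There we let $T$ be the direct sum of $n$ copies of $T_{R,w}$, and $T^0=\sum_i\xi_{RA}^{(i)}\otimes\xi_{RB}^{(i)}$, with $\xi^{(i)}$ built from $X_i$. By Lemma~\ref{lem:rankone} and \eqref{xibound},
\begin{equation}\label{T0}
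\big\||w|^\varrho T-R^{-\varrho}T^0\big\|\to0,\qquad R^{-\varrho}\|T^0\|\le C .
\end{equation}

Let a bar denote conditional expectation under $Q$ given the two observed windows. By Lemma~\ref{lem:mehler}, the likelihood ratio of the observations is $1+\sum_{k\ge1}\overline{\Lambda_k(T)}$. In model (C) the term $k=1$ vanishes, because $Y$ is unchanged when all the $X_i$ change sign. In both models the ratio is therefore $1+\varepsilon Z$, where
\[
Z=\varepsilon^{-1}\sum_{k\ge\tau}\overline{\Lambda_k(T)} .
\]
Since $\|T\|\le C|w|^{-\varrho}$, inequality \eqref{hyper} shows that $Z$ is eventually bounded in each $L^p(Q)$, $p<\infty$. It also shows that the terms with $k>\tau$ contribute $o(1)$ in $L^2(Q)$. The map $\Lambda_\tau$ is homogeneous of degree $\tau$. Hence \eqref{T0}, together with \eqref{lip} when $\tau=2$, yields
\[
E_Q[Z^2]=R^{-2\tau\varrho}\big\|\overline{\Lambda_\tau(T^0)}\big\|_2^2+o(1).
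\]

In model (G), $\overline{\Lambda_1(T^0)}=E[\xi_{RA}\mid Y_{RA}]\otimes E[\xi_{RB}\mid Y_{RB}]$. In model (C), $Y$ is invariant under sign changes and permutations of the $X_i$. Thus
\[
E\big[\xi_A^{(i)}\diamond\xi_A^{(j)}\mid Y_A\big]=\delta_{ij}M_A,\qquad M_A=E[\xi_A\diamond\xi_A\mid Y_A],
\]
and $\overline{\Lambda_2(T^0)}=\frac n2M_{RA}\otimes M_{RB}$. In both cases the squared norm is $J(RA)J(RB)$. Lemma~\ref{lem:quad} gives \eqref{eq:th2}.

Let $A$ contain a ball, and take $F$ from Lemma~\ref{lem:local}. It is a function of $Y_A$. By \eqref{CM}, it is not orthogonal to $\xi_A$ in model (G), nor to $\xi_A\diamond\xi_A$ in model (C). Hence $J(A)>0$. The last assertion is the case $R=1$, with model (C) and $n=1$ used for even $g$.
\end{proof}

\subsection{Asymptotic analysis for growing windows}

The limits will be expressed through the Riesz energy
\[
\langle u,v\rangle_*=\iint\frac{u(x)v(y)}{|x-y|^{\varrho}}\,dx\,dy
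=c_{d,\varrho}\int\widehat u(\lambda)\overline{\widehat v(\lambda)}\,|\lambda|^{\varrho-d}\,d\lambda .
\]
This is the covariance of the generalized Gaussian field with kernel $|x-y|^{-\varrho}$. The Fourier expression also applies to compactly supported distributions.

Let $A$ be a bounded Lipschitz domain, and let $\En_A$ be the Hilbert space of real distributions supported in $\overline A$ with $\|u\|_*<\infty$. On such distributions, $\|\cdot\|_*$ is equivalent to the norm of $H^{-(d-\varrho)/2}$. Indeed, the latter controls $\sup_{|\lambda|\le1}|\widehat u(\lambda)|$, and $|\lambda|^{\varrho-d}$ is locally integrable. For a Lipschitz domain and any real $a$, $C_c^\infty(A)$ is dense in the elements of $H^a$ supported in $\overline A$ (McLean, 2000, Theorem~3.29). Hence it is dense in $\En_A$.

Inequality \eqref{sob} also holds for $\|\cdot\|_*$. So there is a bounded operator $S_{*,A}:H^s\to\En_A$ with $\langle S_{*,A}\phi,u\rangle_*=u(\phi)$ for $u\in\En_A$. Define the capacity, computed with signed charges, by
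\[
\Capa(A)=\sup_{0\ne u\in C_c^\infty(A)}\frac{\big(\int u\big)^2}{\|u\|_*^2}=\|S_{*,A}\omega\|_*^2\in(0,\infty),
\]
where $\omega\in C_c^\infty(\R^d)$ equals $1$ on $A$. For two such domains with disjoint closures, let $\sigma_j(A,B)$ be the singular values of the form $\langle\cdot,\cdot\rangle_*$ on $\En_A\times\En_B$.

\begin{lemma}\label{lem:conv}
Let Assumption~II hold, let $A,B$ be bounded Lipschitz domains, and let $R\to\infty$.
\begin{itemize}
\item[(i)] $\|S_{R,A}\phi\|_2\to\|S_{*,A}\phi\|_*$ for every $\phi\in H^s$.
\item[(ii)] If $\overline A\cap\overline B=\emptyset$, then $\sum_j\sigma_j(A,B)^2<\infty$ and $0<\sigma_1(A,B)<1$. The canonical correlations of $\G_{RA}$ and $\G_{RB}$ converge in $\ell^2$ to $(\sigma_j(A,B))_j$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By \eqref{S}, $\|S_{R,A}\phi\|_2$ is the supremum of $\int\phi\,du$ over measures $u$ carried by $A$ with $\|u\|_R\le1$. For $u\in C_c^\infty(A)$, \eqref{KR} and dominated convergence give $\|u\|_R\to\|u\|_*$. By density, $\liminf\|S_{R,A}\phi\|_2\ge\|S_{*,A}\phi\|_*$.

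Conversely, choose a sequence $R\to\infty$ and measures $u_R$ on $A$ with $\|u_R\|_R\le1$, such that $\int\phi\,du_R$ tends to the upper limit. By \eqref{sob} we may assume that $u_R\to u$ weakly in $H^{-s}$. The limit $u$ is supported in $\overline A$.

Let $\eta\in C_c^\infty(\R^d)$ be a probability density. The functions $u_R*\eta$ are uniformly bounded, are supported in a fixed compact set, and converge pointwise to $u*\eta$. By \eqref{KR} and $|\widehat\eta|\le1$,
\[
\|u*\eta\|_*=\lim\|u_R*\eta\|_R\le\limsup\|u_R\|_R\le1 .
\]
Let $\eta$ shrink to the Dirac mass. Fatou's lemma in the Fourier expression gives $\|u\|_*\le1$. So $u\in\En_A$, and $\lim\int\phi\,du_R=u(\phi)\le\|S_{*,A}\phi\|_*$.

(ii) Choose $\omega_A,\omega_B\in C_c^\infty(\R^d)$ with disjoint supports, equal to $1$ on $A$ and on $B$ respectively. By \eqref{KR}, $\Gamma_R=\omega_A(x)\omega_B(y)K_R(x-y)$ converges in $H^s\otimes H^s$ to $\Gamma_*=\omega_A(x)\omega_B(y)|x-y|^{-\varrho}$. As in Lemma~\ref{lem:rankone}, for large $R$ the covariance form of $\G_{RA}$ and $\G_{RB}$ is $(S_{R,A}\otimes S_{R,B})\Gamma_R$. Testing on smooth functions shows that the Riesz form is $T_*=(S_{*,A}\otimes S_{*,B})\Gamma_*$. Both are Hilbert-Schmidt.

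Consider first a finite sum $\Gamma=\sum_i\phi_i\otimes\phi_i'$. The non-zero squared singular values of $(S_{R,A}\otimes S_{R,B})\Gamma$ are the non-zero eigenvalues of the product of the Gram matrices of $(S_{R,A}\phi_i)_i$ and $(S_{R,B}\phi_i')_i$. By (i) and polarization these matrices converge. Hence the singular values converge to those of $(S_{*,A}\otimes S_{*,B})\Gamma$.

Finite sums are dense in $H^s\otimes H^s$, and the operators are uniformly bounded. Moreover, the $\ell^2$ distance between two ordered sequences of singular values is at most the Hilbert-Schmidt distance between the forms (Mirsky, 1960). Approximating $\Gamma_*$ by finite sums proves the convergence.

Positive test functions show that $\sigma_1(A,B)>0$. If $\sigma_1(A,B)=1$, there would be unit vectors $u\in\En_A$ and $v\in\En_B$ with $\langle u,v\rangle_*=1$. Then $u=v$, although their supports are disjoint.
\end{proof}

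The next lemma recovers large-scale averages of $X$ from $Y$. It is the reduction principle of Taqqu (1975), Dobrushin and Major (1979) and Arcones (1994), applied to the functional of Lemma~\ref{lem:local} in place of $g$.

\begin{lemma}\label{lem:red}
In model (G), let Assumptions~II and III hold. Let $A$ be an open window and $u\in C_c^\infty(A)$. For large $R$ there are functions $W_R(u)$ of $Y_{RA}$ such that $\|W_R(u)-X_R(u)\|_2\to0$.
\end{lemma}

\begin{proof}
Take $F$ from Lemma~\ref{lem:local}(i), centred and scaled so that $\Psi'(0)=1$. Let $D$ consist of the origin and the points on which $F$ depends. Let $W(x)$ be the translate of $F$ by $x$, and put $V(x)=W(x)-X(x)$. These fields are centred and homogeneous. They are mean-square continuous, since translations act continuously on the square-integrable functionals of $X$.

By \eqref{CM}, $E[V(0)\xi_D]=1-1=0$. Lemmas~\ref{lem:mehler} and~\ref{lem:rankone}, with $R=1$ and both windows equal to $D$, give
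\[
E[V(0)V(z)]=|z|^{-\varrho}\big((E[V(0)\xi_D])^2+o(1)\big)=o(|z|^{-\varrho}).
\]
Define the mean-square integral $W_R(u)=R^{\varrho/2}\int W(Rx)u(x)\,dx$. For large $R$ we have $Rx+D\subset RA$ for all $x$ in the support of $u$, so $W_R(u)$ is a function of $Y_{RA}$. Finally,
\[
\|W_R(u)-X_R(u)\|_2^2=\iint R^\varrho\,E[V(0)V(R(x-y))]\,u(x)u(y)\,dx\,dy .
\]
The kernel tends to zero for $x\ne y$ and is bounded by $C|x-y|^{-\varrho}$. Since $\varrho<d$, dominated convergence applies.
\end{proof}

\begin{theorem}\label{th3}
Let Assumption~II hold, let $A,B$ be bounded Lipschitz domains, and let $q>0$.
\begin{itemize}
\item[(i)] In model (G), under Assumption~III, if $\overline A\cap\overline B=\emptyset$, then
\begin{equation}\label{eq:th3}
\lim_{R\to\infty}I_q(Y_{RA},Y_{RB})=\sum_{j\ge1}\iota_q\big(\sigma_j(A,B)\big).
\end{equation}
The limit is positive. It is finite if and only if $(q-1)\sigma_1(A,B)<1$, and in particular for $q\le2$.
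\item[(ii)] In model (G), under Assumption~III, if $R\to\infty$ and $|z|/R\to\infty$, then
\[
I_q(Y_{RA},Y_{RB+z})\sim\frac q2\,\Capa(A)\,\Capa(B)\,(R/|z|)^{2\varrho}.
\]
\item[(iii)] In model (C), if $\varrho<d/2$, then for all sufficiently large $R$ and $|z|/R$,
\[
c\,(R/|z|)^{4\varrho}\le I_q(Y_{RA},Y_{RB+z})\le C\,(R/|z|)^{4\varrho}.
\]
\end{itemize}
\end{theorem}

\begin{remark}
For $q=1$ the limit \eqref{eq:th3} is $-\frac12\sum_j\ln(1-\sigma_j(A,B)^2)$. It depends only on $A$, $B$ and $\varrho$. Since $g(u)=u$ is allowed, under the conditions of (i) we get
\[
I\big(g(X)_{RA},\,g(X)_{RB}\big)\big/I(X_{RA},X_{RB})\to1 .
\]
A related absence of loss is known in location estimation, where M-estimators are asymptotically as efficient as the sample mean for Gaussian LRD series (Beran, 1991).
\end{remark}

\begin{proof}
(i) Write $\sigma_j=\sigma_j(A,B)$. The statements on positivity and finiteness follow from \eqref{iota} and Lemma~\ref{lem:conv}(ii).

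For the upper bound we may assume $(q-1)\sigma_1<1$. Then $\iota_q(\sigma)$ is a Lipschitz function of $\sigma^2$ on $[0,\sigma_1+\delta]$ for some $\delta>0$. Data processing and Lemmas~\ref{lem:mehler} and~\ref{lem:conv}(ii) give
\[
I_q(Y_{RA},Y_{RB})\le I_q(X_{RA},X_{RB})\to\sum_j\iota_q(\sigma_j).
\]

For the lower bound, take orthonormal bases $(u_i)\subset C_c^\infty(A)$ of $\En_A$ and $(v_i)\subset C_c^\infty(B)$ of $\En_B$, and fix $l$. By Lemma~\ref{lem:red} and \eqref{KR}, the pair of vectors
\[
\big(W_R(u_i)\big)_{i\le l},\qquad\big(W_R(v_i)\big)_{i\le l}
\]
converges in law to a Gaussian pair with covariances given by $\langle\cdot,\cdot\rangle_*$. The products of the marginal laws converge as well. The two vectors are functions of $Y_{RA}$ and $Y_{RB}$ respectively. By data processing and lower semicontinuity,
\[
\liminf_{R\to\infty}I_q(Y_{RA},Y_{RB})\ge\sum_j\iota_q\big(\sigma_j^{(l)}\big),
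\]
where the $\sigma_j^{(l)}$ are the singular values of the matrix $(\langle u_i,v_k\rangle_*)_{i,k\le l}$. These truncations converge to $T_*$ in Hilbert-Schmidt norm, so $\sigma_j^{(l)}\to\sigma_j$. The function $\iota_q:[0,1)\to[0,\infty]$ is continuous, and Fatou's lemma completes the proof of \eqref{eq:th3}.

(ii) By Theorem~\ref{th2}, it suffices to show that $R^{-\varrho}J(RA)\to\Capa(A)$, and likewise for $B$. By Lemma~\ref{lem:conv}(i),
\[
R^{-\varrho}J(RA)=\big\|E[S_{R,A}\omega\mid Y_{RA}]\big\|_2^2\le\|S_{R,A}\omega\|_2^2\to\Capa(A).
\]
For $0\ne u\in C_c^\infty(A)$, the Cauchy-Schwarz inequality, Lemma~\ref{lem:red} and \eqref{S} give
\[
R^{-\varrho}J(RA)\ge\frac{\big(E[(S_{R,A}\omega)\,W_R(u)]\big)^2}{\|W_R(u)\|_2^2}\to\frac{\big(\int u\big)^2}{\|u\|_*^2}.
\]
Taking the supremum over $u$ proves the claim.

(iii) By Theorem~\ref{th2}, it suffices to show that $cR^{2\varrho}\le J(RA)\le CR^{2\varrho}$ for large $R$. The upper bound follows from $J(RA)\le n\|\xi_{RA}\|_2^4$ and \eqref{xibound}.

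For the lower bound, take $F$ from Lemma~\ref{lem:local}(ii), centred and scaled so that $\Psi''(0)=1$. Let $W(x)$ be its translate by $x$. By sign symmetry $F$ is orthogonal to all linear functionals of the $X_i$. Lemmas~\ref{lem:mehler} and~\ref{lem:rankone} then give $|E[W(0)W(z)]|\le C|z|^{-2\varrho}$.

Fix $u\in C_c^\infty(A)$ with $\int u=1$, and put $\widetilde W=\int W(Rx)u(x)\,dx$. For large $R$ this is a function of $Y_{RA}$, and $E[\widetilde W\,(\xi_{RA}\diamond\xi_{RA})]=1$ by \eqref{CM}. Since $2\varrho<d$, we have $\|\widetilde W\|_2^2\le CR^{-2\varrho}$. The Cauchy-Schwarz inequality yields $J(RA)\ge cR^{2\varrho}$.
\end{proof}

\subsection{Examples}
\label{sec:ex2}

Assumption~II holds for the generalized Cauchy family
\[
\gamma(r)=(1+r^\beta)^{-\varrho/\beta},\qquad 0<\beta<2,\quad 0<\varrho<d .
\]
This family contains the Gaussian model behind the spatial simulations of Angulo and Ruiz-Medina (2022). Part (a) follows from $\gamma(r)=r^{-\varrho}(1+r^{-\beta})^{-\varrho/\beta}$.

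For part (b), $x\mapsto\gamma(\sqrt x)$ is completely monotone. So $\gamma(r)=\int e^{-tr^2}\Pi(dt)$ for a probability measure $\Pi$ on $(0,\infty)$, and
\[
f(\lambda)=\int(4\pi t)^{-d/2}e^{-|\lambda|^2/(4t)}\,\Pi(dt)\ge c|\lambda|^{-d}\,\Pi\big((|\lambda|^2,2|\lambda|^2]\big).
\]
Karamata's Tauberian theorem gives $\Pi((0,t])\sim c\,t^{\varrho/2}$ as $t\to0$, and $\Pi((t,\infty))\sim c\,t^{-\beta/2}$ as $t\to\infty$. Hence $f(\lambda)\ge c|\lambda|^{\varrho-d}$ near zero and $f(\lambda)\ge c|\lambda|^{-d-\beta}$ near infinity. As $f$ is positive and radially decreasing, (b) holds with $N=\varrho+\beta$.

Condition (b) cannot simply be dropped. For $\beta=2$ the field is real-analytic, so its values on one open set determine it everywhere (see Muirhead, 2023, Example~1.9). Then $I(X_A,X_{B+z})=\infty$ for all open windows and all $z$.

Finally, let $X$ satisfy Assumption~II with $d=3$ and $\varrho=1$. Let $g$ be the two-valued function \eqref{gnu} with $\nu^2=2\ln2$. The unit ball has capacity $1$, because the uniform law on its boundary has potential $1$ on the closed ball. At distance $r$, the Shannon mutual information of $g(X)$ behaves as follows:
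\begin{itemize}
\item between two points, it is asymptotic to $c\,r^{-6}$;
\item between two balls of any fixed radius, it is asymptotic to $c\,r^{-2}$;
\item between two balls of radius $R$, with $R\to\infty$ and $r/R\to\infty$, it is asymptotic to $R^2/(2r^2)$, exactly as for $X$ itself.
\end{itemize}

\section{Conclusion}
\label{sec:concl}

The effect of subordination on mutual information depends on the scale of observation. Between two points of a Lancaster-Sarmanov field with vanishing correlation, Shannon mutual information has order $\gamma^{2\kappa}$, so the transformation affects both the exponent and the constant. Under Assumption~II and for $d\ge2$, only the parity of $g$ affects the exponent between fixed open windows. If moreover $g$ is not even, the leading term between growing separated Lipschitz windows does not depend on $g$.

Three questions are left open. In dimension one, for non-even $g$ with $\kappa\ge2$, expansion \eqref{eq:th2} holds, but we have not shown that its constant is positive, since Lemma~\ref{lem:local} uses triangles. For even and Chi-Square subordination on growing windows, we have found only the order, for $\varrho<d/2$ and windows far apart relative to their size. Finally, non-isotropic space-time models, such as the Gneiting class, fall outside Assumption~II.

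\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt \parsep=0pt}
\small
\item Angulo, J.M., Ruiz-Medina, M.D. (2022). Macroscale structural complexity analysis of subordinated spatiotemporal random fields. arXiv:2212.12209.
\item Angulo, J.M., Ruiz-Medina, M.D. (2024). Informational assessment of large scale self-similarity in nonlinear random field models. \emph{Stoch. Environ. Res. Risk Assess.} 38, 17--31.
\item Arcones, M.A. (1994). Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. \emph{Ann. Probab.} 22, 2242--2274.
\item Bai, S., Taqqu, M.S. (2017). On the validity of resampling methods under long memory. \emph{Ann. Statist.} 45, 2365--2399.
\item Bai, S., Taqqu, M.S. (2018). How the instability of ranks under long memory affects large-sample inference. \emph{Statist. Sci.} 33, 96--116.
\item Beran, J. (1991). M estimators of location for Gaussian and related processes with slowly decaying serial correlations. \emph{J. Amer. Statist. Assoc.} 86, 704--708.
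\item Cardy, J. (2013). Some results on mutual information of disjoint regions in higher dimensions. arXiv:1304.7985.
\item Damian, A., Pillaud-Vivien, L., Lee, J.D., Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.
\item Dehling, H., Taqqu, M.S. (1989). The empirical process of some long-range dependent sequences with an application to U-statistics. \emph{Ann. Statist.} 17, 1767--1783.
\item Dobrushin, R.L., Major, P. (1979). Non-central limit theorems for non-linear functionals of Gaussian fields. \emph{Z. Wahrsch. Verw. Gebiete} 50, 27--52.
\item Gelfand, I.M., Yaglom, A.M. (1957). Calculation of the amount of information about a random function contained in another such function. \emph{Uspekhi Mat. Nauk} 12(1), 3--52.
\item Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\item Li, W. (1990). Mutual information functions versus correlation functions. \emph{J. Stat. Phys.} 60, 823--837.
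\item McLean, W. (2000). \emph{Strongly Elliptic Systems and Boundary Integral Equations}. Cambridge University Press.
\item Mirsky, L. (1960). Symmetric gauge functions and unitarily invariant norms. \emph{Quart. J. Math.} 11, 50--59.
\item Muirhead, S. (2023). A sprinkled decoupling inequality for Gaussian processes and applications. arXiv:2302.06309.
\item Muirhead, S., Severo, F. (2022). Percolation of strongly correlated Gaussian fields I. Decay of subcritical connection probabilities. arXiv:2206.10723.
\item Norros, I., Saksman, E. (2009). Local independence of fractional Brownian motion. \emph{Stochastic Process. Appl.} 119, 3155--3172.
\item Plackett, R.L. (1954). A reduction formula for normal multivariate integrals. \emph{Biometrika} 41, 351--360.
\item Sason, I., Verd\'u, S. (2016). $f$-divergence inequalities. \emph{IEEE Trans. Inform. Theory} 62, 5973--6006.
\item Taqqu, M.S. (1975). Weak convergence to fractional Brownian motion and to the Rosenblatt process. \emph{Z. Wahrsch. Verw. Gebiete} 31, 287--302.
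\item van Erven, T., Harremo\"es, P. (2014). R\'enyi divergence and Kullback-Leibler divergence. \emph{IEEE Trans. Inform. Theory} 60, 3797--3820.
\end{list}

\end{document}
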